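# Quantum memory is necessary for testing Gaussianity with constant sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Gaussian states of $n$ modes were recently shown to be testable with a number of copies independent of $n$, by measuring two fermionic or three bosonic copies jointly. Whether this coherent access is needed was left open. We show that it is, and that almost none of it can be spared. A constant-copy fermionic tester must store $n-\Theta(\log n)$ qubits: a logarithmic saving is free, and no larger saving is possible. Below this threshold, the sample complexity with $k$ stored qubits is polynomial in $n-k$. For bosons, adaptive two-copy measurements require $n^{\Omega(1)}$ copies, even with two-sided error. With no quantum memory and no purity promise, the optimal sample complexity at distance $\varepsilon$ is $\Theta(n/\varepsilon^2)$, for bosons with bounded squeezing and for fermions at high precision. This is a factor $n$ below tomography. The memory bound follows by localizing the tester on the group of copy rotations.

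## I. Introduction

Gaussian states are the free states of many-body physics and quantum optics, and they mark the boundary of several classically simulable models. Deciding whether a prepared state is Gaussian is therefore a basic certification task. Given copies of an $n$-mode state $\rho$, a tester must accept if $\rho$ is a pure Gaussian state and reject if

$$d(\rho):=\Big(1-\sup_{g\ \text{pure Gaussian}}\langle g|\rho|g\rangle\Big)^{1/2}\ge\varepsilon ,$$

in each case with probability at least $2/3$. For pure inputs, $d$ is the trace distance to the Gaussian family.

Yaghubi Rad, Puig, Hassanandani, Coffman, Eisert, Bravo-Prieto and Mele [1] proved that $\Theta(\varepsilon^{-2})$ copies suffice for pure inputs. Mode-independent bounds were obtained concurrently in [2–4]. These tests check invariance under rotations that mix the copies, so they hold one or two entire copies coherently while the next one arrives. The first open problem of [1] is whether adaptive single-copy measurements could do as well, and how samples trade against quantum memory.

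The problem is not settled by the usual lower-bound method, which compares both hypotheses with the maximally mixed state. A Gaussian state has large two-point correlations, and a tester can see them while storing only part of a copy. Nor must the two hypotheses differ much, since a state at constant distance from the family can be non-Gaussian in just four modes. We ask:

> *How much quantum memory does a mode-independent Gaussianity test need?*

We find that the tests of [1] are essentially optimal in this respect. For fermions, only $\Theta(\log n)$ of the $n$ stored qubits can be saved. For bosons, the third copy cannot be removed. We also determine the optimal single-copy rate in the regimes stated below.

## II. Main results and techniques

A tester with *$k$ qubits of memory* receives the copies one at a time. It may apply any operation to the new copy and its quantum register, depending on an unlimited classical record. Only $k$ qubits survive until the next copy arrives [11]. The case $k=0$ is adaptive single-copy measurement. Throughout, $c$ and $C$ are positive universal constants whose values may change.

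**Theorem II.1 (Memory cost of fermionic testing).** Let $n\ge4$ and $0<\varepsilon\le1/\sqrt2$. Consider testing fermionic Gaussianity of pure inputs with $k=n-m$ qubits of memory.

1. Every tester uses at least $c\,(m/\log n)^{1/7}$ copies.
2. If $m\le\frac12\log_2n-3$, then $O(\varepsilon^{-2})$ copies suffice, and Gaussian states are always accepted.
3. For fixed $\varepsilon$ and every $m\ge2$, $O(m^2\log m)$ copies suffice.

Thus, for any sufficiently large constant copy budget, the least memory that works is $n-\Theta(\log n)$. For $m\ge\log^2n$ the sample complexity is $m^{\Theta(1)}$. In particular, storing $99\%$ of a copy still costs polynomially many samples.

Our second result concerns testers without memory. For bosons, a *squeezing bound* $s$ means that only Gaussian states with covariance $V\le sI$ need be accepted, where vacuum has $V=I$. Their displacement is arbitrary, and nothing is assumed about the states to be rejected.

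**Theorem II.2 (Single-copy testing).** Let $n\ge C$ and $\varepsilon\le c$, and allow arbitrary, possibly mixed, inputs.

1. Every adaptive single-copy tester, for fermions or for bosons with $s=2$, uses $\Omega(n/\varepsilon^2)$ copies. If the input is promised to be pure, it still uses $\Omega(n/\varepsilon)$ copies.
2. For bosons, $O\big((n+\log(1/\varepsilon))/\varepsilon^2+n\log\log(s+2)\big)$ copies suffice. The tester uses only Gaussian unitaries, heterodyne detection and photon counting.
3. For fermions with $\varepsilon\le1/n$, $O(n/\varepsilon^2)$ copies suffice.

The rate $\Theta(n/\varepsilon^2)$ is therefore optimal for bosons with constant $s$ and $\varepsilon\ge e^{-n}$, and for fermions with $\varepsilon\le1/n$. At fixed small $\varepsilon$ and constant $s$, the bosonic complexity is $\Theta(n)$ with or without a purity promise. Tomography needs $\Theta(n^2/\varepsilon^2)$ copies even with collective measurements [6].

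Finally, [1] shows that a two-copy bosonic test which accepts all Gaussian states with certainty is trivial, and notes that the argument does not cover completeness error. We remove this restriction and allow adaptive repetition.

**Theorem II.3 (Three bosonic copies are necessary).** Let $\varepsilon\le c$. A bosonic tester that performs adaptively chosen joint measurements on successive pairs of copies uses $\Omega(n^{1/39})$ copies. This holds for pure inputs and $s=2$.

### A. Testers and implementation

The fermionic test of [1] uses Bell sampling to obtain a string $x\in\{0,1\}^{2n}$, and accepts if $x$ has weight $n$. To save $m$ qubits, we first measure $m$ random commuting Majorana monomials on the stored copy. Afterwards only a coset of $x$, containing $2^m$ strings, can be recovered. A random string has weight $n$ with probability $O(n^{-1/2})$. The coset therefore still reveals a failure when $2^m\ll\sqrt n$. For larger $m$ we discard random modes and deconvolve the resulting noise.

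The single-copy testers first learn an approximate Gaussian frame. They then estimate one quadratic witness from two independent batches of outcomes. The witness involves about $n^2$ parameters, but its error from $T$ copies is only $O(n/T)$.

### B. Lower bounds

The copy rotations that define the tests of [1] also limit every other test. Let $M$ be the acceptance operator on $T$ fermionic copies, and let $\Gamma(O)$ mix the copies by $O\in O(T)$. The performance of the tester in a random Gaussian frame is determined by

$$\widehat M(O)=2^{-nT}\operatorname{Tr}[M\,\Gamma(O)] .$$

We show that a memory deficit of $m$ qubits makes $\widehat M$ exponentially small away from the diagonal sign matrices. Near those matrices, the copies of a state with four non-Gaussian modes are almost invariant. A Bernstein-type inequality then shows that the tester cannot tell this state from a Gaussian one.

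The other lower bounds use a randomly chosen state with many small parameters. We show that separate measurements cannot tell whether the parameters were drawn once or redrawn in every round. It then suffices to match the average states of a single round.

## III. Discussion and conclusion

### A. Related work

**Gaussianity testing and learning.** The fermionic two-copy criterion is due to Bravyi [5], and bosonic rotation tests were studied in [9]. Their mode-independent robustness is the subject of [1–4]. Earlier single-copy testers reconstruct the covariance matrix [8, 9], and our bosonic witness expresses the same purity condition on that matrix. Single-copy learning is studied in [7]. The adaptive removal of squeezing in $O(\log\log s)$ rounds is an idea of [10]. We know of no earlier lower bound growing with $n$ for testing pure Gaussianity under memory restrictions.

**Learning with bounded memory.** The memory model and the standard likelihood-ratio method come from [11]. For stabilizer testing, single-copy bounds and memory tradeoffs appear in [12, 13]. The two-batch estimator, and the square-root-of-dimension scaling behind Theorem II.2, are familiar from purity and inner-product estimation [11, 14].

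**Analytic tools.** Hypercontractivity is an established tool for one-way quantum communication [15]. We use its fermionic form [16], together with a block-matrix inequality [17] in the manner of [18]. Our cutoff on the rotation group uses the Fourier algebra [19], Følner sets and Fell's absorption principle. Lemma C.2 combines Slepian's Gaussian interpolation with the quantum bound on Fisher information.

### B. Conclusion and open questions

Mode-independent Gaussianity testing requires almost a full stored copy for fermions, and measurements on more than two copies for bosons. This answers the single-copy question of [1] and determines the fermionic memory tradeoff up to polynomial factors.

Several exponents remain undetermined. The values $1/7$ and $1/39$ are unlikely to be optimal. At constant $\varepsilon$, our bounds on fermionic single-copy testing are $\Omega(n)$ and $O(n^2\log n)$. We conjecture that the true exponent is two, and more generally that the tradeoff is quadratic in $n-k$, but we have not proved this. The best dependence on $\varepsilon$ under a purity promise is also open.

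## References

[1] M. Yaghubi Rad, R. Puig, S. Hassanandani, L. Coffman, J. Eisert, C. Bravo-Prieto, A. A. Mele, *Testing quantum Gaussianity with constant sample complexity*, arXiv:2609.40270.

[2] V. Iyer, B. O'Gorman, O. Parekh, K. Thompson, A. Zhao, *Optimal testing of fermionic and bosonic Gaussian states*, arXiv:2609.39113.

[3] J. Briët, D. Castro-Silva, M. Walter, F. Witteveen, *Testing bosonic and fermionic Gaussian states with a constant number of copies*, arXiv:2610.06794.

[4] M. West, M. Larocca, *Fermionic Gaussianity can be tested with mode-independent sample-complexity*, arXiv:2610.02050.

[5] S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. 5 (2005).

[6] S. Chen et al., *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

[7] R. Rubin, *Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements*, arXiv:2611.13428.

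[8] L. Bittel, A. A. Mele, J. Eisert, L. Leone, *Optimal trace-distance bounds for free-fermionic states: testing and improved tomography*, PRX Quantum 6 (2025).

[9] F. Girardi et al., *Is it Gaussian? Testing bosonic quantum states*, preprint (2025).

[10] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele, *Energy-independent tomography of Gaussian states*, preprint (2025).

[11] S. Chen, J. Cotler, H.-Y. Huang, J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[12] M. Hinsche, J. Helsen, *Single-copy stabilizer testing*, STOC 2025.

[13] S. Arunachalam, L. Schatzki, preprint on stabilizer testing with bounded quantum memory, as cited in [1].

[14] A. Anshu, Z. Landau, Y. Liu, *Distributed quantum inner product estimation*, STOC 2022.

[15] A. Ben-Aroya, O. Regev, R. de Wolf, *A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs*, FOCS 2008.

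[16] E. Carlen, E. Lieb, *Optimal hypercontractivity for Fermi fields and related non-commutative integration inequalities*, Commun. Math. Phys. 155 (1993).

[17] R. Bhatia, F. Kittaneh, *Norm inequalities for partitioned operators and an application*, Math. Ann. 287 (1990).

[18] J. Watrous, *Notes on super-operator norms induced by Schatten norms*, Quantum Inf. Comput. 5 (2005).

[19] P. Eymard, *L'algèbre de Fourier d'un groupe localement compact*, Bull. Soc. Math. France 92 (1964).

[20] R. Howe, *Perspectives on invariant theory*, Israel Math. Conf. Proc. 8 (1995).

[21] H.-Y. Huang, R. Kueng, J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nature Phys. 16 (2020).

---

# Supplementary Material

## Appendix A. Reader's guide

Appendix B fixes notation and states the results we import. Appendix C proves three general lemmas. Appendix D proves Theorem II.1 and the fermionic upper bound of Theorem II.2. Appendix E proves the bosonic upper bound and Theorem II.3. The single-copy lower bound is the same for both kinds of particles and appears in Section C.4.

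## Appendix B. Preliminaries

We write $\|\cdot\|_q$ for unnormalized Schatten norms, and $\|\cdot\|$ for the operator or vector norm. The vacuum is $|0\rangle$ and $N$ is the particle number. Haar measures have total mass one.

### 1. Fermions

Let $\mathcal H=(\mathbb C^2)^{\otimes n}$, with Jordan–Wigner Majorana operators $\gamma_1,\dots,\gamma_{2n}$ and parity $\Pi$. On $\mathcal H^{\otimes T}$ put $c_{\mu,t}=\Pi_1\cdots\Pi_{t-1}\gamma_{\mu,t}$. This identifies $\mathcal H^{\otimes T}$ with the exterior algebra of $\mathbb C^n\otimes\mathbb C^T$.

For $O\in O(T)$, let $\Gamma(O)$ be the second quantization of $I_n\otimes O$. Then

$$\Gamma(O)c_{\mu,t}\Gamma(O)^\dagger=\sum_sO_{st}c_{\mu,s},\qquad \operatorname{Tr}\Gamma(O)=\det(I+O)^n\ge0 .$$

The subgroup $\mathcal D$ of diagonal sign matrices acts by the parities of the individual copies. We use the following results.

**Robustness of Bell sampling [1].** The commuting operators $\gamma_\mu\otimes\gamma_\mu$ have joint eigenvalues $(-1)^{x_\mu}$. On two copies of a pure state $\psi$, the event $|x|\ne n$ has probability zero if $\psi$ is Gaussian, and at least $d(\psi)^2/8$ in general. The state

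$$\psi_*=\tfrac1{\sqrt2}(|0000\rangle+|1111\rangle)\otimes|0\rangle^{\otimes(n-4)}$$

has $d(\psi_*)=1/\sqrt2$.

**Howe duality [20].** Under $O(T)\times\mathrm{Spin}(2n)$,

$$\mathcal H^{\otimes T}=\bigoplus_\pi V_\pi\otimes W_\pi ,$$

where the $V_\pi$ are inequivalent irreducible representations of $O(T)$ and the $W_\pi$ are inequivalent irreducible representations of $\mathrm{Spin}(2n)$.

**Fermionic hypercontractivity [16].** Let $\mathcal N_s$ multiply each Majorana monomial of degree $j$ on $\mathcal H$ by $s^j$. For $0\le s\le1$ and $q=1+s^2$,

$$\|\mathcal N_s(Y)\|_2\le2^{-n(1/q-1/2)}\|Y\|_q. \tag{B1}$$

**Block inequality [17].** For a block matrix $X=(X_{ij})$ and $1\le q\le2$,

$$\sum_{i,j}\|X_{ij}\|_q^2\le\|X\|_q^2. \tag{B2}$$

**Classical shadows [21].** The fidelities with $K$ given pure states can all be estimated within $\eta$, with probability $0.99$, from $O(\eta^{-2}\log K)$ single copies. Fermionic Gaussian states have an $\eta$-net of size $\exp(O(n^2\log(n/\eta)))$. For fixed $\eta$, therefore, $O(n^2\log n)$ single copies suffice to estimate $d^2$ within $\eta$ and to find a Gaussian state of nearly maximal fidelity.

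### 2. Bosons

The quadratures satisfy $[R_j,R_l]=i\Omega_{jl}$. A state has mean $r$ and covariance $V_{jl}=\langle\{R_j-r_j,R_l-r_l\}\rangle$. A pure Gaussian state satisfies

$$\Omega V\Omega^T=V^{-1},\qquad \operatorname{Var}N=\tfrac18\operatorname{Tr}(V^2-I)+\tfrac12r^TVr .$$

Heterodyne detection returns $y\in\mathbb R^{2n}$ with mean $r$ and covariance $(V+I)/2$. For Gaussian states $y$ is normally distributed. For every state, $|y|^2/2$ is a mixture of Gamma variables of shape $N+n$, with $N$ drawn from the photon-number distribution.

The three-copy test of [1] projects onto vectors fixed by all copy rotations about $(1,1,1)$. On pure inputs, its rejection probability vanishes exactly on Gaussian states and is at most $3d^2$.

### 3. Coordinates near vacuum

Multiply Fock vectors by multiplying their creation polynomials. For either kind of particle, vectors with $j$ and $l$ particles satisfy

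$$\|uv\|\le\binom{j+l}{j}^{1/2}\|u\|\,\|v\|. \tag{B3}$$

A two-particle vector $\zeta$ therefore has $\|\zeta^j\|\le j!\,(\sqrt2\|\zeta\|)^j$. On the ball $\|\zeta\|\le1/10$, the Gaussian state

$$g(\zeta)=e^\zeta/\|e^\zeta\|=|0\rangle+\zeta+O(\|\zeta\|^2)$$

is consequently smooth and $C$-Lipschitz in $\zeta$, uniformly in $n$. In the bosonic case it has $V\le2I$. Every pure Gaussian state with nonzero vacuum amplitude is proportional to some $e^{b+\zeta}$, where $b$ is a one-particle vector and $b=0$ for fermions.

## Appendix C. General proof strategy

### 1. Localization on the rotation group

Give $O(T)$ the bi-invariant metric induced by the Frobenius norm. Let $\ell(O)$ be the geodesic distance from $O$ to $\mathcal D$, so that $O=e^AD$ for some $D\in\mathcal D$ and antisymmetric $A$ with $\|A\|_2=\ell(O)$. Then $\ell(OO')\le\ell(O)+\ell(O')$. Put $B_r=\{O:\ell(O)\le r\}$.

For a function $h(O)=\sum_\pi\operatorname{Tr}[X_\pi\pi(O)]$, the Fourier algebra norm is $\|h\|_A=\sum_\pi\|X_\pi\|_1$. A matrix coefficient $\langle u,\tau(O)v\rangle$ of any unitary representation $\tau$ has norm at most $\|u\|\|v\|$.

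**Lemma C.1 (Cutoff).** Let $\xi$ be a unit vector with $\|\Gamma(O)\xi-\xi\|\le3\ell(O)$ for all $O$, and put $f(O)=\langle\xi,\Gamma(O)\xi\rangle$. For $0<r\le1/(4T^2)$ there is a function $u:O(T)\to[0,1]$, equal to one on $B_r$, such that

$$\|(1-f)u\|_A\le16\,T^2r .$$

*Proof.* Let $R=T^2r$ and set

$$u(O)=\frac{|B_{R+r}\cap OB_R|}{|B_R|}.$$

Subadditivity of $\ell$ gives $u=1$ on $B_r$. Since $R+r\le1/2$, the balls around distinct elements of $\mathcal D$ are disjoint. The metric has nonnegative Ricci curvature, so Bishop–Gromov comparison gives

$$|B_{R+r}|/|B_R|\le(1+r/R)^{T(T-1)/2}\le e^{1/2}.$$

Let $\lambda$ be left translation on vector-valued functions, and put

$$F_1(x)=\mathbf 1_{B_{R+r}}(x)\,\Gamma(x)^{-1}\xi,\qquad F_2(x)=\mathbf 1_{B_R}(x)\,\Gamma(x)^{-1}\xi .$$

Define $F_1^0,F_2^0$ in the same way, with $\xi$ in place of $\Gamma(x)^{-1}\xi$. Substitution gives

$$\langle F_1,\lambda(O)F_2\rangle=|B_R|\,f(O)u(O),\qquad\langle F_1^0,\lambda(O)F_2^0\rangle=|B_R|\,u(O).$$

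By hypothesis, $\|F_i-F_i^0\|\le3(R+r)\|F_i^0\|$. The difference of the two coefficients is a sum of two matrix coefficients, each containing one vector $F_i-F_i^0$. Hence $\|(1-f)u\|_A\le6(R+r)e^{1/4}\le16T^2r$. ∎

### 2. Shared and fresh parameters

**Lemma C.2 (Resampling).** Let $\psi(z)$, $z\in\mathbb R^D$, be a continuously differentiable family of unit vectors with $\|\partial_v\psi\|\le\kappa|v|$. Let a protocol measure $T$ systems adaptively, one at a time. Let $Z,Z_1,\dots,Z_T$ be independent standard Gaussian vectors. Its average acceptance probabilities on $\psi(Z)^{\otimes T}$ and on $\bigotimes_t\psi(Z_t)$ differ by at most $3\kappa^2T\sqrt D$.

*Proof.* Let $a(z_1,\dots,z_T)$ be the acceptance probability on $\bigotimes_t\psi(z_t)$. Evaluate it at $z_t=\sqrt\theta Z+\sqrt{1-\theta}\,Z_t$. Only covariances between different arguments depend on $\theta$. Gaussian integration by parts therefore gives

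$$\frac{d}{d\theta}\mathbb E\,a=\mathbb E\sum_{s<t}\sum_{i=1}^D\partial_{s,i}\partial_{t,i}\,a. \tag{C1}$$

These mixed derivatives are bounded and continuous, so the formula follows from the smooth case by mollification.

Fix $z_1,\dots,z_T$. Let $p_t$ be the conditional probability of the $t$-th outcome, and let $u_t=\nabla_{z_t}\log p_t$. For continuous outcomes we use densities. If $E$ is the effect of an outcome, Cauchy–Schwarz gives

$$(\partial_vp_t)^2\le4p_t\,\langle\partial_v\psi|E|\partial_v\psi\rangle .$$

In particular, the gradient vanishes wherever $p_t$ does. Summing over outcomes,

$$\mathbb E[u_t\mid\text{past}]=0,\qquad\mathbb E[\langle v,u_t\rangle^2\mid\text{past}]\le4\kappa^2|v|^2 .$$

By the product rule, the double sum in (C1) equals $\mathbb E\big[\mathbf 1_{\rm accept}\sum_{s<t}\langle u_s,u_t\rangle\big]$. Applying orthogonality of martingale differences twice,

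$$\mathbb E\Big(\sum_{s<t}\langle u_s,u_t\rangle\Big)^2\le4\kappa^2\sum_t\mathbb E\Big|\sum_{s<t}u_s\Big|^2\le8\kappa^4DT^2 .$$

Take square roots and integrate over $\theta\in[0,1]$. ∎

### 3. A converse to concentration

The following standard form of Kolmogorov's converse inequality lets us prove soundness without bounding the variance on far inputs.

**Lemma C.3.** Let $S$ be a sum of independent real variables, each within $b$ of its mean. If $\Pr(|S|\le a)\ge p$, then $|\mathbb ES|\le Cp^{-3/2}(a+b)$.

*Proof.* Let $v=\operatorname{Var}S$, which we may assume positive. The centered third absolute moments sum to at most $bv$. The Berry–Esseen theorem gives $p\le C(a+b)/\sqrt v$, and Chebyshev's inequality gives $|\mathbb ES|\le a+\sqrt{v/p}$. ∎

### 4. The single-copy lower bound

*Proof of Theorem II.2(1).* Identify the two-particle sector with $\mathbb R^D$, where $D=n(n\pm1)$. For $0<\delta\le1/10$, put

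$$\zeta(z)=\frac{\delta z}{\sqrt{D+|z|^2}} .$$

The family $g(\zeta(z))$ satisfies Lemma C.2 with $\kappa=C\delta/\sqrt D$. Up to error $C\delta^2T/n$, a tester therefore behaves on $g(\zeta(Z))^{\otimes T}$ as it does on $\sigma^{\otimes T}$, where

$$\sigma=\mathbb E\,|g(\zeta(Z))\rangle\langle g(\zeta(Z))| .$$

The law of $\zeta(Z)$ is phase invariant, so $\sigma$ commutes with $N$.

*Arbitrary inputs.* The vacuum weight of $\sigma$ exceeds $1/2$, so it is the largest eigenvalue. It is at most $\mathbb E(1+\|\zeta\|^2)^{-1}\le1-c\delta^2$. Hence $d(\sigma)\ge c\delta$. Taking $\delta=C\varepsilon$ forces $T\ge cn/\varepsilon^2$.

*Pure inputs.* Let $J$ change the sign of the four-particle sector and fix all other sectors. The family $Jg(\zeta(z))$ has the same Lipschitz constant and the same average state $\sigma$. The two pure ensembles are thus distinguished with advantage at most $C\delta^2T/n$.

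It remains to bound $d(Jg(\zeta))$ from below. Suppose a Gaussian unit vector $g'$ satisfies $\|g'-Jg(\zeta)\|=\eta\le1/10$. Its vacuum amplitude $a_0$ has modulus at least $1/2$, so $g'=a_0e^{b+\zeta'}$. Comparing the sectors with at most two particles gives $\|b\|+\|\zeta'-\zeta\|\le C\eta$.

By (B3), the four-particle component of $g'$ is then within $C\eta$ of that of $g(\zeta)$. It is also within $\eta$ of the negative of that component. Thus $\eta\ge c\|\zeta^2\|$, which gives $d(Jg(\zeta))\ge c\|\zeta^2\|$.

Let $\lambda_j$ be the normal-form coefficients of $\zeta$, normalized by $\sum_j\lambda_j^2=\|\zeta\|^2$. Then

$$\|\zeta^2\|^2=\begin{cases}2\|\zeta\|^4+4\sum_j\lambda_j^4&\text{for bosons},\\[2pt] 2\|\zeta\|^4-2\sum_j\lambda_j^4&\text{for fermions}.\end{cases}$$

For large $n$, Gaussian matrix concentration gives $\|\zeta\|\ge\delta/2$ and $\max_j\lambda_j^2\le C\|\zeta\|^2/n$ with probability $0.99$. On this event $d(Jg(\zeta))\ge c\delta^2$. Taking $\delta=C\sqrt\varepsilon$ forces $T\ge cn/\varepsilon$. ∎

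## Appendix D. Fermions

### 1. Bounded memory localizes the tester

For $1\le t<T$, split $O\in O(T)$ into blocks between the first $t$ copies and the rest. Let $s_t(O)$ be the smallest singular value of the upper-left block. Both off-diagonal blocks have operator norm $\sqrt{1-s_t(O)^2}$.

**Proposition D.1 (Decay across a time cut).** If $M$ is the acceptance operator of a tester with $n-m$ qubits of memory, then for every $t$,

$$|\widehat M(O)|\le2^{-m(1-s_t(O)^2)/8}.$$

*Proof.* Include all classical outcomes and discarded systems from the first $t$ rounds in a label $a$. Then

$$M=\sum_a(K_a^\dagger\otimes I)M_a(K_a\otimes I),\qquad 0\le M_a\le I,\qquad\sum_aK_a^\dagger K_a=I ,$$

where each $K_a$ acts on $\mathcal H^{\otimes t}$ and has rank at most $2^{n-m}$. With $X_a=(K_a^\dagger K_a)^{1/2}$,

$$|\operatorname{Tr}M\Gamma(O)|\le\sum_a\|(X_a\otimes I)\Gamma(O)(X_a\otimes I)\|_1 .$$

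Let $F=2^{n(T-t)}$ and define $\Phi(X)=F^{-1}\operatorname{Tr}_{>t}[\Gamma(O)(X\otimes I)\Gamma(O)^\dagger]$. For $X\ge0$, Hölder's inequality gives

$$\begin{aligned}\|(X\otimes I)\Gamma(O)(X\otimes I)\|_1&\le\|X^{1/2}\otimes I\|_4^2\;\|(X^{1/2}\otimes I)\Gamma(O)(X^{1/2}\otimes I)\|_2\\&=F\,\|X\|_2\,\big(\operatorname{Tr}X\Phi(X)\big)^{1/2}.\end{aligned}\tag{D1}$$

Write $s=s_t(O)$. We claim that

$$\operatorname{rank}X\le2^{n-m}\quad\Longrightarrow\quad\|\Phi(X)\|_2\le2^{-m(1-s^2)/4}\|X\|_2. \tag{D2}$$

Identify operators with the exterior algebra of the Majoranas, using antisymmetrized products. Conjugation by $\Gamma(O)$ is induced by $I_{2n}\otimes O$. The normalized partial trace deletes every monomial containing a Majorana of a later copy. Thus $\Phi$ is induced by $I_{2n}\otimes A$, where $A$ is the upper-left block of $O$.

By the singular value decomposition, $A=A'\operatorname{diag}(s,1,\dots,1)\,R$, with $A'$ a contraction and $R\in O(t)$. The map induced by $A'$ does not increase the Hilbert–Schmidt norm. The map induced by $R$ is a unitary conjugation and preserves rank. We may therefore assume $A=\operatorname{diag}(s,1,\dots,1)$.

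Write $X=\sum_{i,j}X_{ij}\otimes|i\rangle\langle j|$ in the occupation basis of copies $2,\dots,t$. If $i$ and $j$ have equal parity, $\Phi$ replaces $X_{ij}$ by $\mathcal N_s(X_{ij})$. Otherwise the Jordan–Wigner string gives $\mathcal N_s(X_{ij}\Pi)\Pi$. Both maps satisfy (B1). With $q=1+s^2$, inequality (B2) and the rank bound give

$$\|\Phi(X)\|_2\le2^{-n(1/q-1/2)}\|X\|_q\le2^{-m(1/q-1/2)}\|X\|_2 .$$

Since $1/q-1/2\ge(1-s^2)/4$, this proves (D2).

Insert (D2) into (D1) by Cauchy–Schwarz. The proposition follows by summing over $a$, since $\sum_a\|X_a\|_2^2=2^{nt}$. ∎

**Corollary D.2.** If $0<r\le1$ and $\ell(O)>r$, then $|\widehat M(O)|\le2^{-mr^2/(128T)}$.

*Proof.* Put $b^2=\max_t(1-s_t(O)^2)$. The off-diagonal entries of row $t$ lie in two off-diagonal blocks, so $1-O_{tt}^2\le2b^2$. If $D\in\mathcal D$ carries the signs of the diagonal of $O$, then

$$\|O-D\|_2^2=2\sum_t(1-|O_{tt}|)\le4Tb^2 .$$

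If $O$ and $D$ lie in the same component of $O(T)$, then $\|O-D\|_2\ge\frac2\pi\ell(O)$. Otherwise $\|O-D\|_2\ge2$. In both cases $b^2\ge r^2/(16T)$, and Proposition D.1 applies. ∎

### 2. The memory lower bound

*Proof of Theorem II.1(1).* We may assume $2\le T\le n$. For Haar-random $U\in\mathrm{Spin}(2n)$, let $\omega_0$ and $\omega_1$ be the average states of $T$ copies of $U|0\rangle$ and of $U\psi_*$. A successful tester has

$$\operatorname{Tr}M(\omega_0-\omega_1)\ge1/3. \tag{D3}$$

*Step 1: express the states through copy rotations.* Let $d_\pi=\dim V_\pi$ and $w_\pi=\dim W_\pi$, with $w_0$ belonging to the trivial representation. The character of $\Gamma$ is nonnegative, so the multiplicity formula gives $w_\pi\le d_\pi w_0$. For $h=\sum_\pi\operatorname{Tr}[X_\pi\pi(\cdot)]$, define

$$Q(h)=\frac1{w_0}\int\overline{h(O)}\,\Gamma(O)\,dO=\bigoplus_\pi\frac{X_\pi^\dagger\otimes I}{d_\pi w_0}.$$

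The second expression is Schur orthogonality. It shows that $\|Q(h)\|_1\le\|h\|_A$.

Let $\xi=\psi_*^{\otimes T}$ and $f(O)=\langle\xi,\Gamma(O)\xi\rangle$. The coefficients $X_\pi$ of $f$ are the unnormalized reduced states of $\xi$ on the spaces $V_\pi$. Howe duality and Schur's lemma give

$$\omega_0=Q(1),\qquad\omega_1=\bigoplus_\pi X_\pi\otimes\frac I{w_\pi}\ \ge\ Q(f).$$

The positive operator $\omega_1-Q(f)$ has trace $\operatorname{Tr}Q(1-f)$. Hence

$$|\operatorname{Tr}M(\omega_0-\omega_1)|\le|\operatorname{Tr}MQ(1-f)|+\operatorname{Tr}Q(1-f). \tag{D4}$$

The last term is the case $M=I$ of the preceding one, and $I$ needs no memory. It suffices to bound the first term for every admissible $M$.

*Step 2: the defect is almost invariant.* Since $\psi_*$ is even, $\mathcal D$ fixes $\xi$. The generator of $\Gamma(e^A)$ is $\sum_{s<t}A_{st}J_{st}$, where

$$J_{st}=\sum_j\big(a_{j,s}^\dagger a_{j,t}-a_{j,t}^\dagger a_{j,s}\big).$$

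Only four modes of $\psi_*$ can be occupied, so $\|J_{st}\xi\|\le4$. The vector $J_{st}\xi$ is odd in exactly the copies $s$ and $t$, so these vectors are mutually orthogonal. Therefore $\|\Gamma(O)\xi-\xi\|\le(4/\sqrt2)\,\ell(O)\le3\ell(O)$.

*Step 3: bound the normalization.* Put $\mathcal Z=2^{nT}/w_0$, so that

$$\mathcal Z^{-1}=\int\det\Big(\frac{I+O}2\Big)^n dO .$$

The integrand is at least $1/2$ when $\|O-I\|\le\eta:=(nT)^{-1/2}$. A volume argument in the space of $T\times T$ matrices covers $O(T)$ by $(3/\eta)^{T^2}$ translates of this set. Thus $\mathcal Z\le n^{CT^2}$.

*Step 4: localize.* Apply Lemma C.1 with $r=1/(200T^2)$, and split

$$1-f=(1-f)u+(1-f)(1-u).$$

The first part has Fourier algebra norm at most $0.08$. The second is bounded by two and vanishes on $B_r$. Since $\operatorname{Tr}MQ(h)=\mathcal Z\int\bar h\,\widehat M$, Corollary D.2 gives

$$|\operatorname{Tr}MQ(1-f)|\le0.08+2\,n^{CT^2}\,2^{-cm/T^5}.$$

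If $m\ge C'T^7\log n$ for a large enough constant $C'$, this is at most $0.1$. Then (D4) contradicts (D3). ∎

### 3. Saving logarithmically many qubits

*Proof of Theorem II.1(2).* Let $E\subset\mathbb F_2^{2n}$ consist of the even-weight vectors with last coordinate zero. The dot product is a nondegenerate alternating form on this space of dimension $2n-2$. Choose a uniformly random $m$-dimensional isotropic subspace $\mathcal C\subset E$. The Majorana monomials $\gamma_v$, $v\in\mathcal C$, commute.

On the first copy, measure the Hermitian monomials belonging to a basis of $\mathcal C$. The resulting state lies in a known subspace of dimension $2^{n-m}$ and can be stored. When the second copy arrives, decode and perform Bell sampling. Accept if the coset $x+\mathcal C$ contains a string of weight $n$.

Averaged over its outcomes, the first measurement conjugates the copy by a uniformly random $\gamma_v$ with $v\in\mathcal C$. This changes $x$ to $x+v$. The coset therefore has the same law as in undisturbed Bell sampling, and Gaussian states always pass.

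Fix $x$ with $|x|\ne n$. The symplectic group is transitive on the nonzero vectors of $E$, so each lies in $\mathcal C$ with the same probability. A union bound gives

$$\Pr_{\mathcal C}\big(x+\mathcal C\text{ contains a string of weight }n\big)\le\binom{2n}n\frac{2^m-1}{2^{2n-2}-1}\le\frac{4\cdot2^m}{\sqrt{\pi n}}\le\frac12 .$$

Each round thus rejects an $\varepsilon$-far pure state with probability at least $\varepsilon^2/16$. Repeat $O(\varepsilon^{-2})$ times. ∎

### 4. Larger savings

*Proof of Theorem II.1(3).* If $m>n/4$, classical shadows suffice. Otherwise we may assume that $m$ exceeds a constant depending on $\varepsilon$, because a tester may leave memory unused.

Mark each Majorana independently with probability $p=2m/n\le1/2$. Except with probability $e^{-m/2}$, at least $2m$ are marked. In that case, apply the same Gaussian unitary to both copies so as to move $2m$ marked Majoranas to the last $m$ qubits. Discard those qubits of the first copy. Bell sampling on the remaining qubits reveals $(-1)^{x_\mu}$ for every unmarked $\mu$.

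Replace the marked signs by independent uniform signs, and let $Y$ be the sum of all $2n$ signs. First consider the ideal experiment in which $Y$ is always available. With $\Lambda=2n-2|x|$,

$$\mathbb E[e^{i\theta Y}\mid x]=\varrho^{2n}e^{i\phi\Lambda},\qquad\text{where}\quad\varrho e^{i\phi}=\cos\theta+i(1-p)\sin\theta .$$

Choose $\phi$ uniformly in $[0,\phi_0]$, where $\phi_0=1/(8\sqrt m)$, and take the corresponding $\theta$. Then $\sin\theta\le4\phi_0$, so $\varrho^2\ge1-1/n$.

The statistic $\varrho^{-2n}\cos(\theta Y)$ is therefore bounded by four. Its mean given $x$ is $\sin(\phi_0\Lambda)/(\phi_0\Lambda)$. This equals one for $\Lambda=0$ and is at most $1-c/m$ otherwise. Gaussian and far inputs are separated in mean by $c\varepsilon^2/m$.

When too few Majoranas are marked, output zero. The resulting bias is at most $4e^{-m/2}$, which is negligible for large $m$. Averaging $O(m^2/\varepsilon^4)$ rounds completes the test. ∎

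### 5. The single-copy tester

*Proof of Theorem II.2(3).* Let $p_0=\langle0|\rho|0\rangle$, and let $u$ be the two-particle component of $\rho|0\rangle$. Define

$$\mathcal W=p_0(1-p_0)-\|u\|^2 .$$

For $v=p_0|0\rangle+u$, Cauchy–Schwarz gives $\|v\|^4=|\langle v|\rho|0\rangle|^2\le p_0\langle v|\rho|v\rangle$. So $\rho$ has infidelity at most $\mathcal W/p_0$ with $v/\|v\|$. Also $\|u\|^2\le1-p_0$. For $p_0\ge0.999$, comparing $v/\|v\|$ with $g(u/p_0)$ gives

$$d(\rho)\le C\sqrt{\mathcal W}+C(1-p_0). \tag{D5}$$

If $\rho=g(\zeta)$ in this range, then $\zeta=u/p_0$ and $\mathcal W=p_0\Pr(N\ge4)\le C(1-p_0)^2$.

To estimate $u$, let $D=\binom n2$. Measure the effects

$$4^{-D}(|0\rangle+|h\rangle)(\langle0|+\langle h|),\qquad h\in\{\pm1,\pm i\}^D ,$$

where $h$ is read as a two-particle vector. They sum to the projector onto $N\in\{0,2\}$. On the complementary outcome, set $h=0$.

Expanding the outcome probabilities gives $\mathbb Eh=u$. For uniformly random $h$, one has $\mathbb E|\langle a,h\rangle|^4\le2\|a\|^4$. It follows that the measured $h$ satisfies $\mathbb E|\langle a,h\rangle|^2\le4\|a\|^2$, for every input and every vector $a$.

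Take $T=C_0n/\varepsilon^2\ge C_0n^3$. Use classical shadows to choose a Gaussian frame in which a Gaussian input has $p_0\ge0.999$. Estimate $\zeta=u/p_0$ from $O(T)$ copies, and move the estimated Gaussian state to vacuum. Since $g$ is Lipschitz, a Gaussian input now has $1-p_0\le C_1n^2/T$ with probability $0.9$. In particular, $\mathcal W=O(n/T)$.

In this frame, form independent estimates $\hat p_1,\hat p_2$ of $p_0$ and $\hat u_1,\hat u_2$ of $u$, each from $T$ copies. The estimator

$$\widehat{\mathcal W}=\hat p_1(1-\hat p_2)-\operatorname{Re}\langle\hat u_1,\hat u_2\rangle$$

is unbiased. For every input, its variance is at most $C(1-p_0)/T+Cn^2/T^2$. Accept if $1-\hat p_1\le C_2n^2/T$ and $\widehat{\mathcal W}\le C_2n/T$.

For large $C_2$, Gaussian inputs pass with probability at least $2/3$. Conversely, fix any frame in which the input passes with probability at least $1/3$. Chebyshev's inequality gives first $1-p_0=O(n^2/T)$, and then $\mathcal W=O(n/T)$. By (D5), $d(\rho)<\varepsilon$ once $C_0$ is large enough. ∎

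## Appendix E. Bosons

### 1. A quadratic witness

For a state of finite energy, let $S=V+2rr^T$ and $\Delta=S-I$. Since $\operatorname{Tr}\Delta=4\langle N\rangle$, we can write

$$\mathcal W:=\operatorname{Tr}(S\Omega S\Omega^T)-2n=8\langle N\rangle+\operatorname{Tr}(\Delta\Omega\Delta\Omega^T).$$

**Lemma E.1.** Every state of finite energy has $\mathcal W\ge8d^2$. A pure Gaussian state has $\mathcal W=4r^TV^{-1}r$.

*Proof.* Let $\nu_j\ge1$ be the symplectic eigenvalues of $S$. Then $\mathcal W=2\sum_j(\nu_j^2-1)\ge4\sum_j(\nu_j-1)$. In the frame where $S$ has Williamson form, the mean photon number is $\frac12\sum_j(\nu_j-1)$. This bounds the infidelity with the vacuum of that frame. The second claim follows from $\Omega V\Omega^T=V^{-1}$ and $r^T\Omega r=0$. ∎

### 2. Finding a frame

**Lemma E.2.** Let $T\ge Cn$, and let the input be pure Gaussian with $V\le sI$. Heterodyne measurements on $O(T+n\log\log(s+2))$ copies find, with probability $0.9$, a Gaussian frame in which

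$$\|V-I\|\le C\sqrt{n/T},\qquad|r|^2\le Cn/T. \tag{E1}$$

*Proof.* For $A>0$, let $P(A)$ be the matrix geometric mean of $A$ and $\Omega A^{-1}\Omega^T$. Symmetry of the mean shows that $P(A)$ is positive and symplectic. Monotonicity gives

$$aA\le A'\le bA\quad\Longrightarrow\quad\sqrt{a/b}\,P(A)\le P(A')\le\sqrt{b/a}\,P(A). \tag{E2}$$

For a pure covariance, $P(V)=V$ and $P(V+I)=V^{1/2}$.

In each round, form the sample covariance $\hat\Sigma$ of $Cn$ heterodyne outcomes. Apply the symplectic map $P(\hat\Sigma)^{-1/2}$ to all later copies. By (E2), the new covariance satisfies $\|V'\|\le\sqrt{K\|V\|}$, where $K$ is the condition number of a standard Wishart matrix.

Standard Wishart estimates give $\mathbb E\log K\le C$. Hence $\mathbb E\log\|V'\|\le\frac12\mathbb E\log\|V\|+C$. After $O(\log\log(s+2))$ rounds, Markov's inequality gives $\|V\|=\|V^{-1}\|\le C$ with probability $0.99$.

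Now $T$ further outcomes estimate $r$ in Euclidean norm and $V$ in operator norm, both within $C\sqrt{n/T}$, with probability $0.99$. Displace by $-\hat r$ and apply $P(\hat V)^{-1/2}$. Then (E2) gives (E1). If $\hat V$ is not positive definite, the procedure reports failure. ∎

### 3. The single-copy tester

*Proof of Theorem II.2(2).* Set $T=C_0(n+\log(1/\varepsilon))/\varepsilon^2$ and $B=C_1(n+\log T)$. Run the procedure of Lemma E.2, and reject if it reports failure. In the resulting frame:

1. Count photons on $1000T$ copies. Reject if any count exceeds $B$.
2. Count photons on $T$ more copies, obtaining the average $\hat N$.
3. From two batches of $T$ heterodyne outcomes, form the averages $\hat\Delta_1,\hat\Delta_2$ of $2yy^T-2I$.
4. Put $\widehat{\mathcal W}=8\hat N+\operatorname{Tr}(\hat\Delta_1\Omega\hat\Delta_2\Omega^T)$. Accept if $\|\hat\Delta_1\|\le1$ and $|\widehat{\mathcal W}|\le C_2n/T$.

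*Completeness.* Assume (E1). The Gamma representation of $|y|^2$ and Gaussian tail bounds show that step 1 passes with probability $0.99$ for large $C_1$. Gaussian covariance concentration gives $\|\hat\Delta_1\|\le1$ with the same probability.

The estimator $\widehat{\mathcal W}$ is unbiased, and its mean is $O(n/T)$ by Lemma E.1. The eigenvalues of $V$ come in reciprocal pairs, so $\operatorname{Var}N=O(n^2/T)$. Likewise $\|\Delta\|_2^2=O(n^2/T)$. For symmetric $A$, the variance formula for Gaussian quadratic forms gives $\operatorname{Var}\operatorname{Tr}(A\hat\Delta_i)\le C\|A\|_2^2/T$. By independence of the batches,

$$\operatorname{Var}\widehat{\mathcal W}\le C\Big(\frac{\operatorname{Var}N}T+\frac{\|\Delta\|_2^2}T+\frac{n^2}{T^2}\Big)\le\frac{Cn^2}{T^2}.$$

Chebyshev's inequality proves completeness for large $C_2$.

*Soundness.* Fix any frame, and suppose that $\rho$ passes with probability at least $1/3$. We show that $d(\rho)<\varepsilon$.

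Step 1 implies $p:=\Pr(N>B)\le1.1/(1000T)$. Let $\rho'$ be the normalized projection of $\rho$ onto $N\le B$. Its squared fidelity with $\rho$ is at least $1-p$. Replacing the last $3T$ copies by $\rho'$ changes probabilities by at most $\sqrt{3Tp}<0.06$. From now on, all moments refer to $\rho'$.

The Gamma representation gives $\mathbb Ee^{|y|^2/4}\le4^B$. Condition each heterodyne outcome on $|y|^2\le16B$. This changes the acceptance probability by $O(1/T)$. It replaces the mean $\Delta$ by a matrix $\Delta'$ with $\|\Delta-\Delta'\|_1=O(1/T)$. In the modified experiment all observations are bounded, and step 4 passes with probability at least $1/5$.

We apply Lemma C.3 three times. First, for each unit vector $v$, apply it to $v^T\hat\Delta_1v$. This gives $\|\Delta'\|\le C$.

Second, with probability at least $1/10$ over the first batch, $\|\hat\Delta_1\|\le1$ and the conditional acceptance probability is at least $1/10$. Given such a batch, $\widehat{\mathcal W}$ is a sum of independent terms, each within $CB/T$ of its mean. Therefore

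$$\big|8\langle N\rangle+\operatorname{Tr}(\hat\Delta_1\Omega\Delta'\Omega^T)\big|\le CB/T .$$

Third, this expression is itself a sum of independent terms within $CB/T$ of their means, because $\|\Delta'\|\le C$. The displayed bound holds with probability at least $1/10$. Therefore

$$\big|8\langle N\rangle+\operatorname{Tr}(\Delta'\Omega\Delta'\Omega^T)\big|\le CB/T .$$

It follows that $\mathcal W(\rho')\le CB/T$. By Lemma E.1,

$$d(\rho)\le d(\rho')+\sqrt p\le C\sqrt{B/T},$$

which is less than $\varepsilon$ for large $C_0$. ∎

### 4. Two-copy measurements

We first construct two states whose tensor squares become close after the modes are shuffled.

**Lemma E.3.** For every large integer $t$, put $L=t^{13}$ and $\mu=t^6$. There are pure states $\varphi_0,\varphi_1$ on $4L$ modes with the following properties.

1. The state $\varphi_0$ is Gaussian with $V\le2I$, and $d(\varphi_1)\ge c$. The latter bound persists when vacuum modes are added.
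2. $\|N\varphi_i^{\otimes2}\|\le C\mu$.
3. After the same random mode permutation and random mode phases are applied to both copies, the average states of $\varphi_0^{\otimes2}$ and $\varphi_1^{\otimes2}$ are within trace distance $C/t$.

*Proof.* Put $p=\mu/L$. Both states contain $L$ coherent modes of amplitude $\sqrt{p/2}$. Both also contain $L$ two-mode squeezed vacua proportional to $\sum_j(p/2)^{j/2}|j,j\rangle$. The remaining $L$ modes are empty in $\varphi_0$. In $\varphi_1$ they hold one photon in uniform superposition.

The rejection probability of the three-copy test is unchanged by passive unitaries and by adjoining Gaussian factors. On $\varphi_1$ it therefore equals its value on the one-mode state $|1\rangle$, a positive constant. This proves property 1. Property 2 follows from independence of the photon numbers of the factors.

For property 3, regard a mode containing one photon across the two copies as a qubit. Its basis $|\mathsf a\rangle,|\mathsf b\rangle$ records the copy that holds the photon. Put

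$$|+\rangle=\frac{|\mathsf a\rangle+|\mathsf b\rangle}{\sqrt2},\qquad|\Phi\rangle=\frac{|\mathsf{aa}\rangle+|\mathsf{bb}\rangle}{\sqrt2},\qquad|\Psi\rangle=\frac{|\mathsf{ab}\rangle+|\mathsf{ba}\rangle}{\sqrt2},$$

and write $P_+,P_\Phi,P_\Psi$ for the corresponding projectors.

The random phases remove all coherence between different total occupations of a mode. Up to error $O(p^2)$, a coherent mode then contributes $P_+$ with probability $p$ and is otherwise empty. A squeezed pair similarly contributes $P_\Phi$ with probability $p$. The two copies of the extra photon contribute $P_\Psi$, except with probability $1/L$.

Let $\mathcal S$ place a list of qubits in distinct, uniformly random modes. Up to error $O(\mu^2/L)$, the two averaged states are $\mathcal S(\tau)$ and $\mathcal S(\tau\otimes P_\Psi)$, where

$$\tau=\mathbb E\big[P_+^{\otimes i}\otimes P_\Phi^{\otimes j}\big]$$

and $i,j$ are independent $\operatorname{Bin}(L,p)$ variables. Here $\tau$ is a mixture of lists of different lengths.

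Put $\sigma=\frac12(P_+^{\otimes2}+P_\Phi)$ and $K=t^2$. Appending at most $K$ copies of $\sigma$ shifts $i$ and $j$ by at most $2K$. Such a shift changes their joint law by $O(K/\sqrt\mu)$ in total variation. At this cost, we may instead compare

$$\mathcal S(\tau\otimes\sigma^{\otimes K})\quad\text{and}\quad\mathcal S(\tau\otimes\sigma^{\otimes(K-1)}\otimes P_\Psi).$$

Since $\mathcal S$ symmetrizes the list, their difference is $\mathcal S(\tau\otimes X)$, where

$$X=\frac1K\sum_{l=1}^K\sigma^{\otimes(l-1)}\otimes(P_\Psi-\sigma)\otimes\sigma^{\otimes(K-l)}.$$

The identity $|\Psi\rangle=\sqrt2\,|{+}{+}\rangle-|\Phi\rangle$ shows that $\Psi$ lies in the support of $\sigma$. Put $\Sigma=\sigma^{\otimes K}$ and take inverses on its support. Hölder's inequality gives

$$\|X\|_1^2\le\operatorname{Tr}\big(X\Sigma^{-1/2}X\Sigma^{-1/2}\big)\le C/K ,$$

where the cross terms vanish because $\operatorname{Tr}(P_\Psi-\sigma)=0$. The total error is $O(\mu^2/L+K/\sqrt\mu+K^{-1/2})=O(1/t)$. ∎

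*Proof of Theorem II.3.* Suppose a tester uses $T$ pairs. Apply Lemma E.3 with $t=C_0T$, and assume $n\ge C_1t^{39}$, for large constants $C_0$ and $C_1$. We derive a contradiction.

Put $n'=n-4L$. Let $G$ be an $n'\times4L$ matrix of independent complex Gaussians of variance $1/n'$. Choose a smooth, odd, compactly supported real function $\vartheta$ equal to $\pi/2$ on $[1/2,2]$. Define the passive transformation

$$U(G)=\exp\left[i\,\vartheta\!\begin{pmatrix}0&G^\dagger\\G&0\end{pmatrix}\right].$$

This map is smooth. It is $C$-Lipschitz in Frobenius norm, because Lipschitz functions act in this way on Hermitian matrices.

Except with probability $e^{-cn}$, all singular values of $G$ lie in $[1/2,2]$. On that event, $U(G)$ sends the first $4L$ modes into the others by $i$ times the polar factor of $G$. The polar factor is a Haar-random isometry, independent of the singular values.

Let $\psi_i(G)$ be the image of $\varphi_i\otimes|0\rangle$ under $U(G)$. Every $\psi_0(G)$ is Gaussian with $V\le2I$, and every $\psi_1(G)$ has $d\ge c$. A Haar isometry absorbs permutations and phases of its input modes. By Lemma E.3, the averages of $\psi_0(G)^{\otimes2}$ and $\psi_1(G)^{\otimes2}$ are within $C/t+e^{-cn}$. If $G$ is redrawn for every pair, the tester's advantage is at most $T$ times this quantity.

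It remains to pass to a single shared $G$. The second quantization of a one-particle generator $A$ sends a vector $\varphi$ to one of norm at most $\|A\|\,\|N\varphi\|$. As functions of $D=O(nL)$ standard Gaussian coordinates, the families $\psi_i(G)^{\otimes2}$ therefore satisfy Lemma C.2 with $\kappa=C\mu/\sqrt n$. Apply that lemma with each pair as one system. The advantage with shared $G$ is at most

$$\frac{CT}t+Te^{-cn}+CT\mu^2\sqrt{\frac Ln}\ \le\ \frac C{C_0}+Te^{-cn}+C\sqrt{\frac{t^{39}}n}.$$

For large $C_0$ and $C_1$ this is below $1/3$, a contradiction. Hence $T=\Omega(n^{1/39})$. ∎
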